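# A Short Greedy Analysis for Coupled Task Allocation and Intermittent Deployment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter revisits the main theorem of Liu and Williams on coupled submodular maximization, where an allocation is constrained by $m_1$ matroids and a deployment by $m_2$ matroids. The sub-optimality bounds in that theorem are false for the algorithm as printed: its optimality ratio can be arbitrarily close to zero. We therefore prove the theorem for a corrected algorithm, with the same problem and hypotheses. The proof exchanges two maxima and applies one elementary greedy lemma twice. It treats modular, submodular and sequence submodular deployment utilities together. It also strengthens the claimed ratio $1/((m_1+1)(m_2+1))$ to $1/(m_1+m_2+1)$ and lowers the complexity. The same ratio holds for the original algorithm once a single line is added.

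## I. Introduction

When a robot team performs tasks in an environment that it must later monitor, the tasks it chooses affect the value of the monitoring. Liu and Williams [1] model this by coupling a task allocation problem with an intermittent deployment problem. Their main result [1, Theorem 3] gives three sub-optimality bounds and a complexity bound for a nested greedy algorithm. Their argument first establishes submodularity of the second-phase value by comparing four maximizers. It then combines known greedy bounds case by case. We know of no other proof, and of no published correction.

The three sub-optimality bounds cannot be proved as stated, as the counterexample in Section V shows. The inner loop of the algorithm runs greedily on a *maximum* of submodular functions, which need not be submodular. The remedy is to run greedily on each function first and take the maximum afterwards. This also makes the analysis short, since the second phase is reduced to one number per allocation element.

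The tools we use are classical. Under $p$ matroid constraints, the greedy ratio $1/(p+1)$ for submodular functions is proved in [2], and the ratio $1/p$ for modular functions in [3], [4]. In [5], the analysis is organized by charging at most $p$ optimal elements to each greedy step. Sequence submodularity is developed in [6]. In [7], the ratio $1/2$ is obtained for sequences under one string matroid by assigning optimal elements to steps in descending order. Lemmas 1 and 2 below combine these known arguments, and we prove them in full. Comparison with the best single element, which we use to sharpen the ratio, is also a familiar device [8].

*Contributions:* This letter provides:

1. a short, self-contained proof of all the bounds of [1, Theorem 3], in stronger form, for a corrected algorithm;
2. the same ratios for the algorithm of [1] with one added line;
3. a counterexample showing that a correction is necessary.

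*Organization:* Section II covers the greedy method and states the problem. Section III reduces the coupled objective to a single submodular function. Section IV proves the main theorem, Section V gives the counterexample, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Submodular Function Optimization

We treat sets and finite sequences over a finite ground set together. Write $X+Y$ for the union of two sets or the concatenation of two sequences, and let $\varphi(e\mid X)=\varphi(X+e)-\varphi(X)$.

**Definition 1.** A set function or sequence function $\varphi$ is *normalized, non-decreasing and submodular* if, for all $X$, $Y$ and $e$,

$$
\varphi(\emptyset)=0,\qquad \varphi(X+Y)\ge\max\{\varphi(X),\varphi(Y)\},\qquad \varphi(e\mid X)\ge\varphi(e\mid X+Y). \tag{1}
$$

A set function is *modular* if $\varphi(X)=\sum_{e\in X}\varphi(\{e\})$.

For sets, this is the usual notion. For sequences, [1] does not spell out a definition. The standard one [6] compares a sequence with all of its subsequences, so it implies (1).

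**Definition 2.** A *matroid* is a nonempty family of sets, called *independent*, that is closed under taking subsets and has the augmentation property: if $X,Y$ are independent and $|X|>|Y|$, then $Y+x$ is independent for some $x\in X\setminus Y$.

Let $\mathcal I$ be an intersection of $p\ge1$ matroids. A set is *feasible* if it belongs to $\mathcal I$. A sequence is *feasible* if its entries are distinct and form a member of $\mathcal I$. A horizon of $K$ entries can be imposed without changing $p$, by restricting one of the matroids to sets of size at most $K$. An element $e$ is *available* for $X$ if $e\notin X$ and $X+e$ is feasible.

A *run* $G_0,\dots,G_n$ starts at $G_0=\emptyset$, adds one available element per step, and ends when none is available. The procedure $\mathrm{Greedy}(\varphi,\mathcal I)$ performs a run that always adds an available element of largest marginal gain, and it returns $G_n$. Ties are broken arbitrarily.

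**Lemma 1.** *For every run and every feasible $O$, there is a map $t:O\to\{1,\dots,n\}$, taking each value at most $p$ times, such that each $o\in O$ is available for $G_{t(o)-1}$. Moreover, every $\varphi$ satisfying (1) obeys*

$$
\varphi(O)-\varphi(G_n)\le\sum_{o\in O}\varphi(o\mid G_{t(o)-1}). \tag{2}
$$

*Proof.* Fix one of the matroids. The elements $o\in O$ for which $o\in G_i$ or $G_i+o$ is dependent form an independent set that cannot augment $G_i$, so there are at most $i$ of them. Over all $p$ matroids, at most $pi$ elements of $O$ are therefore unavailable for $G_i$. In particular, $|O|\le pn$.

For $k=|O|,\dots,1$ in turn, let $i=\lceil k/p\rceil\le n$. There are $k>p(i-1)$ unassigned elements of $O$, so one of them, $o$, is available for $G_{i-1}$. Set $t(o)=i$. Each value $i$ is used at most $p$ times.

For (2), use $\varphi(O)\le\varphi(G_n+O)$ and add the elements of $O$ to $G_n$ one at a time. By (1), the element $o$ gains at most $\varphi(o\mid G_{t(o)-1})$. ∎

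**Lemma 2.** *Let $\varphi$ satisfy (1), let $G=\mathrm{Greedy}(\varphi,\mathcal I)$, and let $O$ be feasible. Then $\varphi(O)\le(p+1)\varphi(G)$. If $\varphi$ is modular, then $\varphi(O)\le p\,\varphi(G)$.*

*Proof.* The term of $o$ in (2) is at most the greedy gain at step $t(o)$. The greedy gains are nonnegative and add up to $\varphi(G)$, so the sum in (2) is at most $p\,\varphi(G)$. This gives the first claim. If $\varphi$ is modular, that sum equals $\varphi(O)$. ∎

### B. Problem Formulation

**Problem 1** ([1]). Let $\mathcal I_1$ be an intersection of $m_1\ge1$ matroids on the allocation ground set $E$. Let $\mathcal I_2$ be an intersection of $m_2\ge1$ matroids on the deployment ground set $V$. The allocation utility $g$ is a set function on $E$. For each $a\in E$, the deployment utility $s(a,\cdot)$ is a set function or sequence function on $V$. All of these utilities satisfy (1). Define

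$$
f(A,B)=\max_{a\in A}s(a,B),\qquad h(A)=\max_{B\text{ feasible}}f(A,B),
$$

where a maximum over $A=\emptyset$ is zero. The goal is to maximize $m(A)=g(A)+h(A)$ over $A\in\mathcal I_1$.

We write $A^\star$ for an optimal allocation. A modular $g$ is a special case and needs no separate treatment. The three cases of [1, Theorem 3] enter our proof only through the number $\beta$ in Table I.

**Table I. Optimality ratios**

| $s(a,\cdot)$ | $\beta$ | Claimed in [1] | Proved here, after correction |
|---|---|---|---|
| modular | $m_2$ | $\dfrac1{m_2(m_1+1)}$ | $\dfrac1{m_1+m_2}$ |
| submodular | $m_2+1$ | $\dfrac1{(m_1+1)(m_2+1)}$ | $\dfrac1{m_1+m_2+1}$ |
| sequence submodular | $m_2+1$ | $\dfrac{1-e^{-1/(m_2+1)}}{m_1+1}$ | $\dfrac1{m_1+m_2+1}$ |

The complexity claimed in [1] is $O(|E|^3|V|^2)$. We count each evaluation of $g$ or $s$, and each feasibility test, as one operation.

## III. The Submodularity of the Coupled Objective

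For each $a\in E$, let $B_a=\mathrm{Greedy}(s(a,\cdot),\mathcal I_2)$ and $v_a=s(a,B_a)$. Define

$$
v(A)=\max_{a\in A}v_a,\qquad d(A)=g(A)+v(A).
$$

**Lemma 3.** *The function $d$ satisfies (1), and $h(A)\le\beta\,v(A)$ for all $A\subseteq E$.*

*Proof.* The marginal gain $v(e\mid A)=\max\{v_e-v(A),0\}$ is nonnegative and does not increase as $A$ grows. Hence $v$ satisfies (1), and so does $g+v$. Exchanging the two maxima and applying Lemma 2 gives

$$
h(A)=\max_{a\in A}\ \max_{B\text{ feasible}}s(a,B)\le\max_{a\in A}\beta v_a=\beta\,v(A).\qquad∎
$$

*Remark 3.1.* The first equality shows that $h$ is itself a maximum of fixed nonnegative weights. It is therefore non-decreasing and submodular, which is [1, Theorem 2]. We do not need this fact below.

## IV. Algorithm Analysis

> **Algorithm 1.** The corrected greedy method
>
> **Input:** $\mathcal I_1$, $\mathcal I_2$, $g$, $s$.
> **Output:** an allocation $A^G$ and a deployment $B^G$.
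>
> 1. For each $a\in E$, compute $B_a$ and $v_a$.
> 2. Set $A^G\leftarrow\mathrm{Greedy}(d,\mathcal I_1)$.
> 3. Set $B^G\leftarrow B_c$, where $c\in A^G$ maximizes $v_c$. If $A^G=\emptyset$, set $B^G\leftarrow\emptyset$.

**Theorem 1** (*Performance and complexity*). *Algorithm 1 uses $O(|E||V|^2+|E|^2)$ operations and returns a feasible pair with*

$$
m(A^G)\ \ge\ g(A^G)+f(A^G,B^G)\ \ge\ \frac{m(A^\star)}{m_1+\beta}. \tag{3}
$$

*In particular, it meets every bound stated in [1, Theorem 3].*

*Proof.* *1) Performance.* We have

$$
d(A^\star)\le(m_1+1)\,d(A^G),\qquad v(A^\star)\le d(A^G). \tag{4}
$$

The first inequality is Lemma 2 applied to $d$. The second holds because each $a\in A^\star$ is available at the first greedy step, so $v_a\le d(\{a\})\le d(A^G)$. By Lemma 3 and (4),

$$
m(A^\star)\le g(A^\star)+\beta\,v(A^\star)=d(A^\star)+(\beta-1)\,v(A^\star)\le(m_1+\beta)\,d(A^G). \tag{5}
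$$

Step 3 gives $v(A^G)\le f(A^G,B^G)\le h(A^G)$, and (3) follows. The ratios claimed in [1] follow from $m_1+\beta\le(m_1+1)\beta$ and $1-e^{-1/\beta}\le1/\beta$.

*2) Complexity.* Step 1 makes $|E|$ greedy runs of $O(|V|^2)$ operations each. Step 2 takes $O(|E|^2)$ operations if the current value of $v(A)$ is stored. Step 3 takes $O(|E|)$. ∎

*Remark 4.1.* In sensor scheduling, a deployment is often a sequence $(b_1,\dots,b_K)$ with $b_k$ chosen freely from a time slot $V_k$. Theorem 1 holds for this model with $\beta=2$ if each $B_a$ is built greedily in time order. Indeed, (2) and the proof of Lemma 2 apply with $p=1$ when $t$ sends the $k$th entry of $O$ to step $k$.

This completes the main proof. We next show how little the original algorithm has to change.

The *nested algorithm* [1, Algorithm 1] performs a run on $E$. Given the current allocation $A$, it computes a feasible deployment $B$ for each available $a$ by a greedy pass on $f(A+a,\cdot)$. It then adds the element with the largest score $g(A+a)+f(A+a,B)$ and stores the corresponding deployment as $B^G$. With the $B_a$ precomputed and $B^G$ initially empty, insert the following line after the inner pass:

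> $(\ast)$ Replace $B$ by whichever of $B$, $B_a$ and $B^G$ has the largest value of $f(A+a,\cdot)$.

**Theorem 2.** *The nested algorithm with line $(\ast)$ satisfies (3) and uses $O(|E|^3|V|^2)$ operations.*

*Proof.* Let $A_0,\dots,A_n$ be the run. Let $F_i$ be the value of $f(A_i,B^G)$ after step $i$, and let $D_i=g(A_i)+F_i$, so that $F_0=D_0=0$.

By $(\ast)$, every $a$ available for $A_{i-1}$ receives a deployment of value at least $\max\{F_{i-1},v_a\}$. Hence $F_i$ and $D_i$ are non-decreasing in $i$, and every such $a$ satisfies

$$
D_i-D_{i-1}\ge g(a\mid A_{i-1})+\max\{v_a-F_n,0\}.
$$

Sum this over $a\in A^\star$, with $i=t(a)$ from Lemma 1, and apply (2) to $g$:

$$
m_1D_n\ge g(A^\star)-g(A_n)+v(A^\star)-F_n=d(A^\star)-D_n.
$$

Also, $v_a\le D_1\le D_n$ for every $a\in A^\star$. Thus (4), and hence (5), holds with $D_n=g(A^G)+f(A^G,B^G)$ in place of $d(A^G)$. This proves (3).

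There are at most $|E|^2$ inner passes. Each makes $O(|V|^2)$ evaluations of $f$, and each evaluation costs $O(|E|)$. This dominates the cost of computing the $B_a$. ∎

## V. A Counterexample for the Uncorrected Algorithm

### A. Setup

*Allocation:* Let $E=P\cup Q$, where $P$ and $Q$ are disjoint sets of size $n$. Take the uniform matroid $\mathcal I_1=\{A:|A|\le n\}$ and the utility $g(A)=|A\cap Q|$.

*Deployment:* Let $V$ consist of two time slots, $V_1=\{x_1,y_1\}$ and $V_2=\{x_2,y_2\}$. Let $\mathcal I_2$ be the partition matroid allowing at most one element per slot. Let $s(a,B)$ be the total weight of $B$ under Table II.

**Table II. Deployment weights**

| | $x_1$ | $y_1$ | $x_2$ | $y_2$ |
|---|---|---|---|---|
| $a\in P$ | 4 | 0 | 4 | 0 |
| $a\in Q$ | 0 | 5 | 0 | 1 |

Here $m_1=m_2=1$, and all utilities are non-decreasing and modular. A sum of nonnegative weights is also sequence submodular, so the instance belongs to all three rows of Table I.

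### B. Performance

**Theorem 3.** *On this instance, the nested algorithm without $(\ast)$ has $m(A^G)/m(A^\star)\le 8/(n+6)$, however ties are broken.*

*Proof.* Suppose the current allocation is a proper subset $A$ of $P$, and consider a candidate $a$.

- If $a\in P$, the inner pass selects $x_1$ and $x_2$. The score is $0+8=8$.
- If $a\in Q$, the inner pass first selects $y_1$, whose value $5$ beats every alternative. Adding $y_2$ then gives $6$, while adding $x_1$ or $x_2$ leaves the value at $5$. The pass selects $y_2$, and the score is $1+6=7$.

Every step therefore adds an element of $P$, and $A^G=P$. But $m(P)=8$, whereas $Q$ is feasible and $m(Q)=n+6$. ∎

The sequence version of the algorithm in [1], with $K=2$, selects the same elements. This is so whether its $k$th step searches all of $V$ or only $V_k$. For $n=74$, the ratio is at most $0.1$. The three claimed ratios are $1/2$, $1/4$ and $(1-e^{-1/2})/2>0.19$, so all of them fail. By contrast, Algorithm 1 takes one element of $P$ and $n-1$ elements of $Q$, which attains the optimum $n+7$.

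The example exposes two gaps in the argument of [1]:

1. A greedy bound is applied to $f(A,\cdot)$, which need not be submodular. If $A$ meets both $P$ and $Q$, the gain of $x_2$ is $0$ at $\{y_1\}$ but $3$ at $\{x_1,y_1\}$.
2. The outer loop is analyzed as if it ranked candidates by $m$. In fact, the deployment value it uses can fall as $A$ grows, here from $8$ to $6$.

*Remark 5.1.* Like [1, Theorem 3], our results assume matroid constraints. The constraint $\mathcal M_{22}$ of [1], which allows at most $\ell$ nonempty time slots, cannot in general be counted as one matroid. For $\ell=1$, the set $\{x_2\}$ cannot be augmented from $\{x_1,y_1\}$.

## VI. Conclusions and Future Work

The sub-optimality bounds of [1, Theorem 3] fail for the printed algorithm, but they hold in stronger form once a deployment is computed separately for each allocation element. The proof then consists of the classical greedy lemma, an exchange of maxima, and inequality (5).

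The performance argument uses the deployment routine only through the bound $\max_{B\text{ feasible}}s(a,B)\le\beta v_a$, so any better routine for the second phase improves (3) directly. One direction for future work is to treat non-matroidal constraints such as $\mathcal M_{22}$. Another is to treat couplings in which several allocated tasks jointly determine the value of a deployment.
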